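\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Minimum Sample Size for Multi-Objective Constrained Synthesis by Randomized Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study randomized optimization under $k$ constraints whose levels are chosen after the samples have been seen. One sample must then give a reliable optimum at every point of the trade-off surface. For relative accuracy $\eps$, confidence $1-\delta$ and constrained subsets resolved down to volume $\rho$, we prove that the minimum distribution-free sample size is
\[
\frac{L+k\ln L+O_k(1)}{\ln\frac1{1-\rho\eps}},\qquad
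L=\Big\lceil\frac k2\Big\rceil\ln\frac1\eps+\Big\lfloor\frac k2\Big\rfloor\ln\frac1\rho+\ln\frac1\delta ,
\]
uniformly in small $\eps$, $\rho\le1$ and $\delta\le1/2$. No continuity is assumed, and adaptive black-box algorithms cannot do better. For $\rho=1$ this is a sharp $\eps$-net theorem for orthants, and at high confidence we identify its constant term with an extremal combinatorial density. We also show that a constrained sample size independent of the total number of samples exists if and only if $k\le1$.
\end{abstract}

\section{Introduction}

Randomized algorithms are attractive in robust control because their cost can be fixed in advance, whatever the dimension of the parameter space and however irregular the performance index. Sample sizes of this kind were given by Khargonekar and Tikku \cite{KT} and by Tempo, Bai and Dabbene \cite{TBD}. Chen and Zhou \cite{CZ}, motivated by multi-objective problems such as mixed $H_2/H_\infty$ design, considered optimization over a constrained subset of volume $\rho$ and measured accuracy relative to that volume. They showed that $\ln\frac1\delta/\ln\frac1{1-\rho\eps}$ samples are sufficient and, in the worst case, necessary. They also showed that one need not know $\rho$: it is enough that $\ln\frac1\delta/\ln\frac1{1-\eps}$ samples satisfy the constraints.

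These results require the constraints to be fixed before sampling. In multi-objective design, however, the purpose of the computation is usually to find out which levels are worth imposing. The designer inspects the sampled trade-off surface and then selects a point of it. The guarantee that is needed is therefore simultaneous over all levels, and the question is how many samples it takes.

Sufficient sample sizes follow from general theory. With $k$ constraints and one objective, a specification is an orthant in $\mathbb R^{k+1}$. For absolute accuracy $\eps$ and fixed $\delta$, the $\eps$-net theorem of Haussler and Welzl \cite{HW}, as sharpened by Koml\'os, Pach and Woeginger \cite{KPW}, gives $(k+1+o(1))\eps^{-1}\ln\frac1\eps$. It is also known that $n$ points have $O(n^{\lceil k/2\rceil})$ maximal empty orthants, see Boissonnat, Sharir, Tagansky and Yvinec \cite{BSTY} and Kaplan, Rubin, Sharir and Verbin \cite{KRSV}. Combined with the sampling arguments of Clarkson and Shor \cite{CS} and of Chazelle and Friedman \cite{CF}, this replaces $k+1$ by $\lceil k/2\rceil$. We therefore do not regard the leading term of the upper bound for absolute accuracy as new. Finer asymptotics are known for uniform samples, see Janson \cite{Ja}. Sharp distribution-free bounds are known for a single decision computed from the sample, see Campi and Garatti \cite{CG} and Calafiore \cite{Ca}. Accuracy measured by distance instead of volume is studied by Polyak and Shcherbakov \cite{PS}. We know of no earlier determination of the minimum sample size for the whole trade-off surface.

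In this paper we determine it, for every $k$, up to an additive error $O_k(1/(\rho\eps))$. The upper bound rests on the fact that a maximal empty orthant can be regrown from at most $\lceil k/2\rceil$ samples by a sequential procedure, to which the theory of order statistics applies. The lower bound is the harder part. The natural examples, which have the largest possible order of maximal empty orthants, do not attain the upper bound at fixed $\delta$, because their failures come in large clusters. We construct systems in which the clusters are broken up.

Section 2 formulates the problem. Section 3 bounds the probability of failure, and Section 4 constructs the worst-case systems. Section 5 gives the sample sizes; the main result is Theorem \ref{main}.

\section{Preliminary and Problem Formulation}

A \emph{system} consists of a parameter space $\Q$ with a probability measure $\vol$ and measurable real functions $u_0,u_1,\dots,u_k$, where $k\ge1$. The function $u_0$ is to be minimized and the others are constrained. For example, $q$ may parametrize a stabilizing controller, and $u_0,u_1,u_2$ may be the $H_\infty$ norm, the $H_2$ norm and the spectral abscissa of the closed loop. For a vector of levels $\gamma\in\mathbb R^k$, put
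\[
\Q(\gamma):=\{q:\ u_i(q)\le\gamma_i,\ i=1,\dots,k\},\qquad r(\gamma):=\vol\,\Q(\gamma).
\]

\subsection{A Measure of Simultaneous Reliability}

Draw $n$ i.i.d.\ samples from $\vol$. Let $\hat u(\gamma)$ be the least value of $u_0$ among the samples in $\Q(\gamma)$, or $+\infty$ if there are none. The volume of the feasible parameters that beat this estimate is
\[
V(\gamma):=\vol\{q\in\Q(\gamma):\ u_0(q)<\hat u(\gamma)\}.
\]
Let $\eps,\delta\in(0,\frac12]$ and $\rho\in(0,1]$. We call the sample \emph{reliable} if
\begin{equation}\label{rel}
V(\gamma)\le\eps\max\{r(\gamma),\rho\}\qquad\text{for all }\gamma\in\mathbb R^k .
\end{equation}
On constrained subsets of volume at least $\rho$, this is the criterion of \cite{CZ}. Smaller subsets are treated as if their volume were $\rho$, as is usual for relative approximations \cite{HS}. When $\rho=1$, condition (\ref{rel}) says that every specification $u_0\le\gamma_0,\dots,u_k\le\gamma_k$ met on a set of volume greater than $\eps$ is met by some sample.

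If (\ref{rel}) fails at $\gamma$, it also fails at a slightly larger rational vector, so failure is a measurable event. Let $\Psi(n)$ be the supremum of its probability over all systems. Clearly $\Psi$ is nonincreasing.

\subsection{Two Sample Sizes}

We use the following counterparts of the two sample sizes in \cite{CZ}.
\begin{itemize}
\item The \emph{global sample size} $N$ is the least $n$ such that $\Psi(n)\le\delta$.
\item Given $n$, the \emph{constrained sample size} $N_c(n)$ is the least $m$ with the following property. For every system, with probability at least $1-\delta$, we have $V(\gamma)\le\eps r(\gamma)$ for all $\gamma$ such that $\Q(\gamma)$ contains at least $m$ of the $n$ samples.
\end{itemize}
Throughout, we write
\[
a:=\lceil k/2\rceil,\quad b:=\lfloor k/2\rfloor,\quad v:=\rho\eps,\quad
\lambda:=\ln\frac1{1-v},\quad A:=\eps^{-a}\rho^{-b},\quad L:=\ln\frac A\delta ,
\]
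and $B(n,y;j):=\sum_{i=0}^j\binom ni y^i(1-y)^{n-i}$. Note that $(1-v)\lambda\le v\le\lambda<1$ and $L>1$. The letters $c$ and $C$ denote positive constants that depend only on $k$ and may change from line to line.

\section{Distribution of the Largest Empty Orthant}

We start with a deterministic lemma. Let $X\subset(-1,1)^{k+1}$ be a finite set in \emph{general position}, which means that no two points agree in any coordinate. Coordinates are numbered $0,\dots,k$. For $g\in[-1,1]^{k+1}$, let $O(g):=\{z:\ z_i<g_i\text{ for all }i\}$, and call this orthant \emph{empty} if it does not meet $X$. To \emph{push} coordinate $i$ of an empty orthant is to replace $g_i$ by the largest value in $[-1,1]$ that keeps it empty.

For $T\subseteq X$, let $\vee T$ be the coordinatewise maximum, with $\vee\emptyset:=(-1,\dots,-1)$. A point $z\in T$ \emph{holds} coordinate $i$ if $z_i=(\vee T)_i$. A \emph{seed} is a pair $(T,I)$ such that every point of $T$ holds at least two coordinates, and $I$ consists of one coordinate held by each point, other than the highest-numbered one that it holds. If $O(\vee T)$ is empty, let $O(T,I)$ be the orthant obtained from it by pushing the coordinates outside $I$ in increasing order.

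The proof below is a version of the sliding argument used for counting in \cite{BSTY}.

\begin{lemma}\label{seed}
Every empty orthant is contained in $O(T,I)$ for some seed with $O(\vee T)$ empty. Every seed has $|T|\le a$, and a set $T$ of size $t$ belongs to at most $2^{k+1-2t}$ seeds.
\end{lemma}

\begin{proof}
Push every coordinate of the given orthant once, and call the result $O(g)$. For each $i$, either $g_i=1$ or there is a point $z^i\in X$ with $z^i_i=g_i$ and $z^i_j<g_j$ for $j\ne i$. Let $T$ be the set of these points and let $I=\emptyset$. For $i=k,k-1,\dots,0$ in turn, do the following.
\begin{itemize}
\item If $z^i$ exists and $z^i_j=g_j$ for some $j>i$, add $i$ to $I$.
\item Otherwise delete $z^i$ from $T$, if it exists, and then lower $g_i$ to $(\vee T)_i$.
\end{itemize}
By induction, after step $i$ we have $\vee T\le g$ and $g_j=(\vee T)_j$ for all $j\ge i$. Thus at the end $g=\vee T$, and $O(\vee T)$ is empty. Each surviving point $z^i$ holds $i\in I$ and some $j>i$, so $(T,I)$ is a seed.

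Just before a step of the second kind, $O(g)$ is empty, and either $g_i=1$ or $z^i_j<g_j$ for all $j\ne i$. Pushing coordinate $i$ therefore undoes the step exactly. This proves the first assertion.

If $t\ge1$ and the points of $T$ hold $d_1,\dots,d_t\ge2$ coordinates, then $\sum d_l=k+1$. Hence $t\le a$, and there are $\prod(d_l-1)\le2^{k+1-2t}$ choices of $I$. For $t=0$ there is one choice.
\end{proof}

The pushes cut off blocks in the sense of Wald \cite{Wa} and Tukey \cite{Tu}, and the next lemma is their argument.

\begin{lemma}\label{block}
Let $P$ be a law on $(0,1)^{k+1}$ with uniform marginals. Let $X$ consist of a fixed finite set $Y$ and $n'$ i.i.d.\ points from $P$. Let $(T,I)$ be a seed with $T\subseteq Y$ and $|T|=t$, where $n'>k-t$. Then
\[
\Pr\{O(\vee T)\text{ is empty and }P(O(T,I))>y\}\le B(n',y;k-t).
\]
\end{lemma}

\begin{proof}
There are $j=k+1-t$ pushes. Let $M_0=0$ and let $M_l$ be the measure of the orthant after $l\ge1$ pushes. If $O(\vee T)$ is not empty, set all $M_l=0$. The event $M_1>\xi$ requires a fixed set of measure at least $\xi$ to contain no random point. Given the outcome of the first $l\ge1$ pushes, at least $n'-l$ random points have not been met, and they are i.i.d.\ on the complement of the current orthant. The next push runs through nested orthants of continuously increasing measure. Hence, for $0\le l<j$ and $M_l\le\xi<1$,
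\[
\Pr\{M_{l+1}>\xi\mid\text{the first $l$ pushes}\}\le\Big(\frac{1-\xi}{1-M_l}\Big)^{n'-l}.
\]
So $-\ln(1-M_j)$ is stochastically dominated by a sum of independent exponential variables with rates $n',n'-1,\dots,n'-j+1$. This sum has the law of $-\ln(1-\hat U_j)$, where $\hat U_j$ is the $j$th smallest of $n'$ uniform variables. Finally, $\Pr\{\hat U_j>y\}=B(n',y;j-1)$.
\end{proof}

Let $\mathcal E(y,s)$ be the event that, for some $(\gamma_0,\gamma)$ with $r(\gamma)\le s$, the set $\{q\in\Q(\gamma):u_0(q)\le\gamma_0\}$ has volume greater than $y$ and contains no sample.

To bound its probability we may assume uniform marginals. Indeed, let $F_i$ be the distribution function of $u_i$. After breaking ties at random, there are uniform variables $U_i$ with $u_i=F_i^{-1}(U_i)$ almost surely. Then $\{u_i\le\gamma_i\}=\{U_i\le F_i(\gamma_i)\}$, so every specification on the $u_i$ is one on the $U_i$. In all upper bounds we identify a sample with its vector $(U_0,\dots,U_k)$ and denote the law of this vector by $P$.

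\begin{theorem}\label{explicit}
For every system, every $n>k$ and every $y\in(0,1)$,
\[
\Pr\Big\{\sup_\gamma V(\gamma)>y\Big\}\le B(n,y;k)+\sum_{t=1}^{a}2^{k+1-2t}\binom nt B(n-t,y;k-t).
\]
\end{theorem}

\begin{proof}
The event is $\mathcal E(y,1)$. By Lemma \ref{seed}, it implies that $P(O(T,I))>y$ for some seed with $O(\vee T)$ empty. Choose the labels of the samples in $T$, condition on these samples, apply Lemma \ref{block} to each admissible $I$, and sum.
\end{proof}

With $y=v$, Theorem \ref{explicit} gives a fully explicit bound on $\Psi(n)$. For odd $k$ a further factor $\rho$ can be gained.

\begin{theorem}\label{upper}
If $n>k$ and $nv\ge1$, then $\Psi(n)\le CA(nv)^k(1-v)^n$.
\end{theorem}

\begin{proof}
We first show that, for $1/n\le y\le\min\{s,1/2\}$,
\begin{equation}\label{ys}
\Pr\mathcal E(y,s)\le C\,y^{-b}(s/y)^{a-b}(ny)^k(1-y)^n .
\end{equation}
We have
\begin{equation}\label{term}
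n^tB(n-t,y;k-t)\le Cy^{-t}(ny)^k(1-y)^n .
\end{equation}
Hence (\ref{ys}) follows from Theorem \ref{explicit} if $k$ is even or $s>1/2$.

Let $k$ be odd and $s\le1/2$. Add $m=\lceil1/s\rceil+k\le Cn$ independent auxiliary points. Their coordinates $1,\dots,k$ are drawn from $P$, and their zeroth coordinates are fixed distinct numbers in $(-1,0)$. Define the \emph{column} of an orthant by dropping the condition on coordinate $0$.

On $\mathcal E(y,s)$ there is an orthant of measure greater than $y$ that contains no sample and whose column has measure at most $s$. With conditional probability at least $(1-s)^m\ge c$, this column contains no auxiliary point. Lemma \ref{seed}, applied to all $n+m$ points, then gives a seed with $P(O(T,I))>y$. The zeroth level of $O(T,I)$ is positive. So its column contains no auxiliary point, and neither does the column of $O(\vee T)$.

By Lemma \ref{block} and (\ref{term}), the probability that such a seed exists with $|T|\le b$ is at most $Cy^{-b}(ny)^k(1-y)^n$.

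Now fix the labels of a set $T$ of size $a=b+1$, and let $W$ be the measure of the column of $O(\vee T)$. In a seed, each point of $T$ holds exactly two coordinates. Specify the point $z$ that holds coordinate $0$, and its other coordinate $j$. The remaining points determine the set $S=\{x:\ x_i<(\vee T)_i,\ i\ne0,j\}$. We must have $z\in S$, and then $W=P(S\cap\{x_j<z_j\})$. On the event $z\in S$, this quantity has density $1$ on $[0,P(S)]$. Consequently
\[
\E\big[(1-W)^{m-a};\ T\text{ belongs to a seed}\big]\le ak\int_0^1(1-\xi)^{m-a}\,d\xi\le aks .
\]
Given $T$, the probability that the column contains no auxiliary point is at most $(1-W)^{m-a}$. Apply Lemma \ref{block} conditionally on $T$ and on all auxiliary points, and sum over the at most $Cn^a$ choices of labels. The contribution is at most $Csy^{-a}(ny)^k(1-y)^n$. This proves (\ref{ys}).

If (\ref{rel}) fails at $\gamma$, take $j\ge0$ with $2^j\rho\le\max\{r(\gamma),\rho\}<2^{j+1}\rho$. Then $2^jv\le\eps\le1/2$, and $\mathcal E(2^jv,2^{j+1}\rho)$ occurs. Since $(1-2^jv)^n\le(1-v)^{2^jn}\le(1-v)^ne^{1-2^j}$, summing (\ref{ys}) over $j$ proves the theorem.
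\end{proof}

\section{Worst-Case Systems}

Two indices of the form $z$ and $-z$ can select an arbitrary interval of a line. With $a$ disjoint lines, a specification can therefore select the largest gap between samples on each. For $\rho=1$ and fixed $\delta$, this example gives only $\lambda N\ge L+a\ln L-O(1)$, since each largest gap is $(\ln n+O_P(1))/n$. To reach $k\ln L$, we add a further piece of volume that depends on the approximate positions of all the gaps. Different combinations of moderately long gaps then have almost independent chances of causing a failure.

In this section we assume
\[
\eps\le\eps_k:=\frac1{4k^2(k+1)} .
\]
Put $K=4(k+1)$, $\alpha=\ln\frac1\rho$, $\beta=\ln\frac1{K\eps}\ge0$, $\theta=\ln\frac1\delta$ and
\[
L':=b\alpha+a\beta+\theta=L-a\ln K,\qquad \tau:=\frac1{a^2(a+1)},\qquad\eta:=\frac{\tau}{4(a+1)} .
\]

\subsection{Construction}

There are $a$ \emph{lines}. Each line $l\le b$ has a coarse, a middle and a fine \emph{digit}, with respective weights
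\[
\alpha/b,\qquad\beta/a,\qquad(1-1/b)\alpha+(1-1/a)\beta .
\]
If $k$ is odd, line $a=b+1$ has only a middle and a fine digit, with weights $\beta/a$ and $(1-1/a)\beta$. A digit of weight $h$ takes $\lfloor e^h\rfloor$ values. A \emph{word} assigns a value to every digit. The total weight is $b\alpha+a\beta$, so there are at least $cA$ words.

There are $a+1$ \emph{pieces}, numbered $0,\dots,a$. Piece $l\ge1$ \emph{reads} the digits of line $l$. Piece $0$ reads all coarse and middle digits. If $k$ is odd, piece $a$ also reads all coarse digits. No piece reads a total weight greater than $\alpha+\beta$.

Divide the weight of each digit equally among its readers, and divide $\theta$ equally among all pieces. Let $y_pL'$ be the amount received by piece $p$, so that $\sum_py_p=1$.

\begin{lemma}\label{share}
Let $R$ be a nonempty proper subset of the pieces, and let $h(R)$ be the total weight of the digits read only by pieces in $R$. Then
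\[
L'\sum_{p\in R}y_p\ge h(R)+\tau L'.
\]
In particular, $\tau\le y_p\le1-\tau$ for every $p$.
\end{lemma}

\begin{proof}
For some $l\ge1$, exactly one of the pieces $0$ and $l$ is in $R$. The digits read by both have total weight at least $\alpha/b+\beta/a$ if $b\ge1$, and $\beta$ if $b=0$. In either case this is at least $(b\alpha+a\beta)/a^2$. In addition to $h(R)$, the set $R$ receives at least a fraction $1/(a+1)$ of this weight and of $\theta$.
\end{proof}

Let $\Q=[0,1]$ with Lebesgue measure. For each piece and each assignment of values to the digits that it reads, reserve a subinterval of $\Q$, called a \emph{site}. The sites are disjoint and have length $v$, except that for odd $k$ the sites of piece $0$ have length $y_0v$. Their total length is at most $(a+1)ve^{\alpha+\beta}=(a+1)/K\le1/4$. A word selects one site of each piece.

For each line $l$, divide a separate copy of $[0,1]$ into equal closed cells, indexed in lexicographic order by the digits of that line. To each point $q$ of a site we assign a closed interval $I_l(q)$ of this copy.
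\begin{itemize}
\item If $q$ belongs to piece $l$, map its site affinely onto the cell given by its digits, and let $I_l(q)$ consist of the image of $q$.
\item Otherwise, let $I_l(q)$ be the union of the cells that agree with the site of $q$ on those digits of line $l$ that its piece reads. These digits form an initial segment, possibly empty, of the digits of the line, so $I_l(q)$ is an interval.
\end{itemize}
Define
\[
u_{2l-1}(q):=\min I_l(q),\qquad u_{2l}(q):=-\max I_l(q),\qquad l=1,\dots,a .
\]
If $k$ is odd, the last of these $k+1$ functions serves as $u_0$. If $k$ is even, let $u_0$ increase affinely from $0$ to $1$ on each site of piece $0$, and let it equal $-1$ on the other sites. Outside the sites, all indices equal $2$.

Fix a word $\omega$. For $l\ge1$, let $\ell_l(\omega)$ be the length of the longest sample-free open interval in its site of piece $l$. For even $k$, let $\ell_0(\omega)$ be the length of the initial sample-free interval of its site of piece $0$. For odd $k$, let $\ell_0(\omega)$ be $y_0v$ if that site contains no sample, and $0$ otherwise. Define the event
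\[
E_\omega:=\Big\{\sum_{p=0}^a\min\{\ell_p(\omega),(y_p+\eta)v\}>v\Big\}.
\]

\begin{lemma}\label{realize}
The event $E_\omega$ implies $\mathcal E(v,\rho)$, with all levels in $[-1,1]$.
\end{lemma}

\begin{proof}
For each $l$, let $J_l=[s_l,t_l]$ lie in the interior of the cell of $\omega$ on line $l$. The conditions $u_{2l-1}\le t_l$ and $u_{2l}\le-s_l$ say that $I_l(q)$ meets $J_l$. This forces every digit of line $l$ read by the piece of $q$ to agree with $\omega$. Hence these $2a$ conditions select exactly the site of piece $0$ of $\omega$ and the preimages of $J_1,\dots,J_a$ in its other sites.

For even $k$, the level of $u_0$ cuts the site of piece $0$ down to any initial interval. For odd $k$, that site is sample-free on $E_\omega$, because $a\eta<y_0$. In both cases we obtain a specification of volume greater than $v$ that no sample meets.

The $k$ constraints alone still fix all digits of the lines $l\le b$. The remaining digits have total weight at most $\beta$. Therefore $r(\gamma)\le(a+1)ve^\beta\le\rho$.
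\end{proof}

\subsection{Probability of Failure}

\begin{lemma}\label{probs}
Let $n>k$ and $x=nv$. For every word $\omega$, every set $R$ of pieces and every $y>0$,
\[
\Pr E_\omega\ge cx^k(1-v)^n,\qquad
\Pr\Big\{\sum_{p\in R}\ell_p(\omega)>yv\Big\}\le C(2+x)^{2a+2}e^{-xy}.
\]
\end{lemma}

\begin{proof}
Choose an ordered list of $k=a+b$ distinct samples. Require the first $a$ to fall in the initial stretches of length $\eta v$ of the sites of pieces $1,\dots,a$ of $\omega$, and call them the left ends of those pieces. The left end of piece $0$ is the beginning of its site.

Assign the other $b$ samples to the pieces $0,\dots,a-1$ if $k$ is even, and to the pieces $1,\dots,a-1$ if $k$ is odd. Require the sample assigned to piece $p$ to lie at a distance $G_p$ to the right of its left end, where $|G_p-y_pv|<\eta v/(a+1)$. For odd $k$, put $G_0=y_0v$. Finally put $G_a=v-\sum_{p<a}G_p$.

Then $|G_p-y_pv|<\eta v$ for all $p$. By Lemma \ref{share}, the intervals of length $G_p$ starting at the left ends fit in their sites. Require the other $n-k$ samples to avoid these intervals, whose total length is $v$. All these requirements together have probability
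\[
(\eta v)^a\Big(\frac{2\eta v}{a+1}\Big)^b(1-v)^{n-k}.
\]
When they hold, $\ell_a(\omega)>G_a$ almost surely, and so $E_\omega$ occurs.

Since $G_p>\eta v$, each of the first $a$ listed samples is the rightmost sample of its initial stretch. Each of the other $b$ is the first sample after a left end. Different lists thus give disjoint events, and the first inequality follows.

For the second, round the ends of the sample-free intervals inward to multiples of $1/n$. At most $2(a+1)/n$ of length is lost, and there are at most $(2+x)^2$ possible results in each site. A union bound finishes the proof.
\end{proof}

\begin{theorem}\label{lower}
There are constants $D$ and $L_0$, depending only on $k$, with the following property. If $\eps\le\eps_k$, $L\ge L_0$ and $n\lambda\le L+k\ln L-D$, then in the system above some $E_\omega$ occurs with probability greater than $4\delta/3$.
\end{theorem}

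\begin{proof}
Adding samples can only destroy $E_\omega$, so we may take the largest admissible $n$. We choose $D$ below, and then $L_0$ large in terms of $k$ and $D$. Then $L\le n\lambda\le2L'$. Since $v\le\tau/4$, the number $x=nv$ satisfies
\[
(1-\tau/4)L'\le(1-\tau/4)L\le x\le2L'.
\]
Let $Z$ count the words $\omega$ for which $E_\omega$ occurs. By Lemma \ref{probs},
\[
\E Z\ge cAL^ke^{-n\lambda}\ge c\,\delta e^D ,
\]
where $c$ does not depend on $D$. Fix $D$ so that $\E Z>8\delta$.

Suppose two events depend on the samples in two disjoint sets, and adding samples can only destroy them. Then they are negatively correlated. Indeed, given the numbers $n_1,n_2$ of samples in the two sets, the events are independent, with nonincreasing probabilities $f_1(n_1)$ and $f_2(n_2)$. Moreover $\E[f_2(n_2)\mid n_1]$ is nondecreasing in $n_1$, so Chebyshev's association inequality applies.

Let $\omega'\ne\omega$, and let $R\ne\emptyset$ be the set of pieces for which the two words select different sites. If $R$ contains every piece, then $\Pr(E_\omega\cap E_{\omega'})\le\Pr E_\omega\Pr E_{\omega'}$. Otherwise $E_{\omega'}$ implies
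\[
\sum_{p\in R}\ell_p(\omega')>yv,\qquad y:=\sum_{p\in R}y_p-\frac\tau4\in(0,1).
\]
This last event involves no site of $\omega$, so it is negatively correlated with $E_\omega$. By Lemma \ref{share},
\[
xy\ge L'y-\tau L'/4\ge h(R)+\tau L'/2 .
\]
Given $\omega$ and $R$, there are at most $e^{h(R)}$ such words $\omega'$, because every digit read by a piece outside $R$ is fixed. Lemma \ref{probs} now gives
\[
\E Z^2\le\E Z\,\Big(1+\E Z+C(2+2L')^{2a+2}e^{-\tau L'/2}\Big)\le\E Z\,(2+\E Z)
\]
when $L_0$ is large. By the Cauchy--Schwarz inequality,
\[
\Pr\{Z\ge1\}\ge\frac{\E Z}{2+\E Z}>\frac{8\delta}{2+8\delta}\ge\frac{4\delta}3 .\qedhere
\]
\end{proof}

\section{Sample Size}

\subsection{Global Sample Size}

\begin{theorem}\label{main}
For every $k\ge1$ there is a constant $C_k$ such that, for all $\eps\le\eps_k$, $\rho\le1$ and $\delta\le1/2$,
\[
\Big|\,N\ln\frac1{1-\rho\eps}-L-k\ln L\,\Big|\le C_k,\qquad
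L=\ln\frac1{\delta\,\eps^{\lceil k/2\rceil}\rho^{\lfloor k/2\rfloor}} .
\]
The upper bound on $N$ holds for all $\eps\le1/2$.
\end{theorem}

\begin{proof}
Let $n=\lceil(L+k\ln L+D')/\lambda\rceil$. If $D'$ is large in terms of $k$, Theorem \ref{upper} applies and gives
\[
\Psi(n)\le C\delta\,(k+2+D')^ke^{-D'}\le\delta .
\]
For $L\ge L_0$, the lower bound follows from Theorem \ref{lower} and Lemma \ref{realize}, since $\mathcal E(v,\rho)$ contradicts (\ref{rel}). For $L<L_0$, it holds once $C_k\ge L_0+k\ln L_0$.
\end{proof}

For $k=0$ the formula reduces to the global sample size of \cite{CZ}. We next show that $N$ measures the difficulty of the problem itself, and not only that of i.i.d.\ sampling.

\begin{corollary}
Let $\vol$ be atomless. Consider an algorithm, possibly adaptive and randomized, that evaluates $(u_0,\dots,u_k)$ at $n$ points and has no other access to the indices. If, for all measurable indices, these points satisfy (\ref{rel}) with probability at least $1-\delta$, then $n\ge N$.
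\end{corollary}

\begin{proof}
Suppose $n<N$. Take a law $P$ of the index vector for which $n$ i.i.d.\ samples fail with probability greater than $\delta$. Divide $\Q$ into $M$ cells of equal volume, and give each cell an independent index vector drawn from $P$. The vectors that the algorithm sees can be completed to $n$ i.i.d.\ draws from $P$, and completing them can only decrease $V$.

As $M\to\infty$, the volumes of all specifications converge uniformly, in probability, to their $P$-measures, by the Glivenko--Cantelli theorem. Failure of (\ref{rel}) is a strict inequality. Hence, for large $M$, the algorithm fails with average probability greater than $\delta$, and so it does for some fixed choice of the indices.
\end{proof}

\subsection{The Constant Term}

Let $X$ be a set of $M$ points of $\mathbb R^{k+1}$ in general position. Call an $a$-element subset $T$ \emph{free} if no point of $X\setminus T$ is coordinatewise at most $\vee T$. Let $\pi_k(M)$ be the largest possible fraction of free subsets. Averaging over subsets of $X$ shows that $\pi_k(M)$ is nonincreasing in $M$. Put
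\[
\pi_k:=\lim_{M\to\infty}\pi_k(M),\qquad\kappa_k:=\frac{2^{k+1-2a}\,\pi_k}{a!\,b!} .
\]
Clearly $\pi_1=\pi_2=1$. For $k=3$, the graphs whose edges can all be made free are those of order dimension at most four. Agnarsson, Felsner and Trotter \cite{AFT} proved that their maximum number of edges is $(3/8+o(1))M^2$, so $\pi_3=3/4$. Thus
\[
\kappa_1=1,\qquad\kappa_2=2,\qquad\kappa_3=3/8 .
\]
A different extremal density occurs in the risk bounds of \cite{Ca}.

Suppose each $z\in X$ is given a sign vector $\sigma(z)\in\{-1,1\}^{k+1}$. Call a free set \emph{good} if each of its points $z$ holds two coordinates on which $\sigma(z)$ has opposite signs.

\begin{lemma}\label{signs}
For every $\zeta>0$ there are $M$, $X$ and $\sigma$ with at least $(\pi_k-\zeta)M^a/a!$ good sets.
\end{lemma}

\begin{proof}
Take a large extremal set $X$ and a small $\xi>0$. For $z\in X$ and a set $H$ of coordinates, let $\mathcal L(z,H)$ be the family of $(a-1)$-element sets $R$ such that $R\cup\{z\}$ is a free set in which $z$ holds exactly $H$.

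Suppose $z\ne z'$ and $z_i<z'_i$ for all $i\in H$. Then $\mathcal L(z,H)$ and $\mathcal L(z',H)$ are disjoint, since a common member $R$ would give $z\le\vee(R\cup\{z'\})$. Taking $|H|\le1$, we see that only $O(M^{a-1})$ free sets contain a point holding fewer than two coordinates.

Call $H$ \emph{heavy} for $z$ if $|H|\ge2$ and $|\mathcal L(z,H)|\ge\xi M^{a-1}$. By disjointness, a sequence of points for which $H$ is heavy, and which increases in every coordinate of $H$, has length at most $1/\xi$.

Group the points according to their families of heavy sets. By repeated use of the Erd\H os--Szekeres theorem, every group larger than a constant $M_0(k,\xi)$ contains a sequence longer than $1/\xi$ that is monotone in every coordinate. The directions of this sequence form a sign vector that is nonconstant on each heavy set. Give this vector to the whole group.

A free set that is not good must contain a point of a small group, or a point whose set of held coordinates is not heavy for it. There are at most $O_{k,\xi}(M^{a-1})+2^{k+1}\xi M^a$ such sets. Choose $\xi$ small and then $M$ large.
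\end{proof}

\begin{theorem}\label{const}
Let $\rho=1$ and $\eps\to0$, with $\delta\le1/2$ allowed to depend on $\eps$. Then
\[
N\ln\frac1{1-\eps}\le L+k\ln L+\ln\kappa_k+o(1),
\]
and equality holds if $\ln\delta/\ln\eps\to\infty$.
\end{theorem}

\begin{proof}
By Theorem \ref{main}, we need only consider $n$ with $n\lambda=L+k\ln L+O(1)$. Then $n\eps\sim L\to\infty$, and
\[
\Lambda:=n^k\eps^b(1-\eps)^n=(1+o(1))\,\delta\,e^{L+k\ln L-n\lambda}.
\]
Since $\lambda\to0$, it suffices to prove $\Psi(n)\le(\kappa_k+o(1))\Lambda$, and the reverse inequality under the extra hypothesis. The first inequality and Theorem \ref{main} also show that $\kappa_k>0$.

\emph{Upper bound.} For $k=1$ this is Theorem \ref{explicit}. Let $k\ge2$, so that $b\ge1$. By (\ref{term}), the seeds with $|T|<a$ contribute $o(\Lambda)$. Those with $|T|=a$ and $P(O(\vee T))>\eps$ contribute at most $Cn^a(1-\eps)^{n}=o(\Lambda)$.

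Let $p$ be the probability that $P(O(\vee T))\le\eps$ for $a$ independent points. The expected fraction of free sets among $M$ independent points is at least $p(1-\eps)^M$. Hence $p\le\pi_k(M)(1-\eps)^{-M}$ for every $M$, and so $p\le\pi_k+o(1)$ uniformly in $P$. The remaining seeds therefore contribute at most
\[
2^{k+1-2a}\binom na\,p\,B(n-a,\eps;b)\le(\kappa_k+o(1))\Lambda .
\]

\emph{Lower bound.} Fix a small $\zeta>0$ and take $X$ and $\sigma$ from Lemma \ref{signs}. Rescale so that distinct points differ by at least $5$ in every coordinate. We define the law of the index vector as follows. For each $z\in X$, spread mass $(1-\zeta)/M$ uniformly on the segment $\{z+s\sigma(z):|s|\le1\}$.

If $k$ is odd, a \emph{type} is a good set $T$. If $k$ is even, exactly one point of a good set $T$ holds three coordinates, and two of these have the same sign. A type is then $T$ together with a choice $f$ of one of these two coordinates. For each such type, spread mass $2\eps$ uniformly on an \emph{extra segment}, on which coordinate $f$ runs over $(\vee T)_f+[3/2,2]$ and every other coordinate $i$ equals $(\vee T)_i-2$. In both cases, put the remaining mass at a point whose coordinates are all very large.

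Fix a type. Choose a closed interval on the segment of each point of $T$ and, for even $k$, an initial interval of the extra segment. Some specification selects exactly their union. Indeed, each of the first $a$ intervals is cut out by two held coordinates of opposite signs, other than $f$, and the initial interval is cut out by coordinate $f$. The segments of the other points are excluded because $T$ is free. The extra segment of $(T',f')$ can be met only if $\vee T'\le\vee T$, which forces $T'=T$ and then $f'=f$.

We measure lengths by mass. A \emph{witness} consists of a type and $b+1$ intervals as above, with sample-free interiors and with lengths greater than $\zeta\eps$ and of sum $\eps$. We require that the $a$ intervals on the segments of $T$ start at samples lying more than $\eps$ from the far ends of the segments. We also require that all intervals end at samples, except the last one in a fixed order. The last interval can almost surely be extended, so a witness implies failure. With $n_T$ denoting the number of types, the expected number of witnesses is
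\[
n_T\,\frac{n!}{(n-k)!}\Big(\frac{1-\zeta}M-\eps\Big)^a\frac{\big((1-(b+1)\zeta)\eps\big)^b}{b!}(1-\eps)^{n-k}
\ \ge\ (\kappa_k-C\zeta-o(1))\Lambda .
\]
A witness is determined by its type and its starting samples. Given one witness, a second requires a sample-free stretch of length $\zeta\eps$ that starts at another sample or at the beginning of another extra segment. Such a stretch is disjoint from the intervals of the first witness. So the conditional probability of a second witness is at most $(n+n_T)(1-\zeta\eps)^{n-k-1}$. This tends to zero, because the extra hypothesis gives $n\eps/\ln n\to\infty$.

The probability of exactly one witness is therefore at least $(\kappa_k-C\zeta-o(1))\Lambda$. Let $\zeta\to0$.
\end{proof}

\begin{remark}
We have not identified the constant term for fixed $\delta$ or for $\rho<1$, and we do not know $\pi_k$ for $k\ge4$. Theorem \ref{const} shows that any sharpening of Theorem \ref{main} to an error $o(1)$ would determine $\pi_k$.
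\end{remark}

\subsection{Constrained Sample Size}

A main advantage of the constrained sample size in \cite{CZ} is that it does not depend on how rare the constrained subset is. The following theorem shows exactly when this survives the free choice of levels.

\begin{theorem}\label{constr}
Put $L_n:=b\ln n+(a-b)\ln\frac1\eps+\ln\frac1\delta$. As $\eps\to0$,
\[
N_c(n)=(1+o(1))\,\frac{L_n}\eps ,
\]
uniformly over $\delta\le1/2$ and all $n$ with $n\ge4L_n/\eps$. In particular, for small $\eps$, the constrained sample size is bounded in $n$ when $k=1$ and unbounded when $k\ge2$.
\end{theorem}

\begin{proof}
Fix $\zeta\in(0,1/4)$ and put $s=L_n/(\eps n)\le1/4$. Note that $L_n\to\infty$. If $\eps'$, $\rho'$ and $\delta'$ are within fixed factors of $\eps$, $s$ and $\delta$, the value of $L$ formed from them is
\begin{equation}\label{LL}
L_n-b\ln L_n+O(1)=(1+o(1))L_n .
\end{equation}

\emph{Upper bound.} Let $\rho=(1+\zeta)s$ and $m=\lceil(1+2\zeta)L_n/\eps\rceil$. By (\ref{LL}) and Theorem \ref{main}, condition (\ref{rel}) holds with probability at least $1-\delta/2$ when $\eps$ is small. It remains to exclude sets $\Q(\gamma)$ of volume less than $\rho$ that contain $m$ samples.

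Lower each level of such a set to the largest value attained by its samples. The new levels are determined by at most $k$ samples. Conditioning on these and applying the Chernoff bound to the others gives a probability of at most $n^k\exp(-c_\zeta L_n/\eps)$, where $c_\zeta>0$. For $k\ge2$ we have $\ln n\le L_n$, so this is below $\delta/2$ for small $\eps$. For $k=1$ the sets in question are nested and their union has volume at most $\rho$, so the factor $n^k$ can be omitted. Hence $N_c(n)\le m$.

\emph{Lower bound.} Take the system of Section 4 with parameters $\eps'=(1-\zeta)\eps/\zeta$, $\rho'=\zeta s$ and $\delta$. Then $n\rho'\eps'=(1-\zeta)L_n$, so Theorem \ref{lower} applies for small $\eps$, by (\ref{LL}). Outside the sites, choose a set of volume $(1-2\zeta)s$. On it, redefine $u_1=\dots=u_k=-2$ and keep $u_0=2$.

By Lemma \ref{realize}, with probability greater than $4\delta/3$ there is a $\gamma$ such that $\Q(\gamma)$ contains this set and
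\[
r(\gamma)\le(1-\zeta)s,\qquad V(\gamma)>(1-\zeta)\eps s\ge\eps r(\gamma).
\]
The added set contains at least $m=\lfloor(1-3\zeta)L_n/\eps\rfloor$ samples, except with probability at most $\exp(-c_\zeta L_n/\eps)\le\delta/3$. Hence $N_c(n)>m$. Since $\zeta$ is arbitrary, the theorem follows.
\end{proof}

\end{document}
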